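# EFFICIENT RANDOMIZED STOCHASTIC OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

The search for the minimum of a regression function can be accelerated by randomized gradient estimates of high order that need two observations per step. We ask which of these estimates is best when the observations are confined to a convex body, and whether any sequential method can beat it. For differences centered at the current point, the minimal covariance matrices are determined exactly for every order. In general, smaller ones arise if the two observations are placed on an ellipse inscribed in the body, and as the order grows nothing better is possible. For analytic regression functions the resulting averaged recursion converges at the rate $n^{-1/2}\ln n$ and attains the local asymptotic minimax risk, constant included. For $p$-smooth functions its efficiency tends to one as $p\to\infty$.

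*AMS subject classifications.* 62L20, 62K05, 62C20.

*Key words and phrases.* Stochastic approximation, gradient estimation, optimal design, inscribed ellipse, exact minimax constant, asymptotic efficiency.

## 1. Introduction

Let $f$ be an unknown function on a convex body $\mathcal X\subset\mathbb R^d$, the experimental region, with a minimum at an interior point $\vartheta$. At any chosen $x\in\mathcal X$ one can observe $f(x)-W$, where the errors $W$ are independent and centered with variance $\sigma^2$. Since Kiefer and Wolfowitz [19], the usual way to locate $\vartheta$ has been the recursion $X_{n+1}=X_n-a_nY_n$, in which $Y_n$ estimates $\nabla f(X_n)$.

Fabian [10] found that differences of higher order lead to the rate $n^{-(p-1)/(2p)}$ for $p$-smooth $f$. This rate is optimal by results of Chen [4] and Polyak and Tsybakov [22]. Its dependence on the dimension is now known as well; see [1] for the upper bound and [20, 27] for lower bounds. All these optimality results hold up to constant factors. I know of no published result that identifies the constant in the minimax risk for $\vartheta$ over a nonparametric class in this model.

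Dippon [7] unified the accelerated methods by means of the estimate

$$
Y_n=\frac1{2c_n}K(\Delta_n)\big\{[f(X_n+c_n\Delta_n)-W_{n,1}]-[f(X_n-c_n\Delta_n)-W_{n,2}]\big\}.\tag{1}
$$

Here the design $(\Delta,K)$ has only to reproduce the gradients of polynomials up to a given degree, its order. The limit law depends on the design through the single matrix $E(K\otimes K)$. Dippon computed this matrix for many designs and left their comparison aside. His result suggests two questions. How small can $E(K\otimes K)$ be for a design of order $k$ that fits into $\mathcal X$? And if the best designs of higher and higher order are used, can a method of some other kind still do better?

We answer both. For estimates of the form (1) the minimal matrices are found exactly. However, this form is not the right one in general. The two observations should lie on an ellipse

$$
t\mapsto x+w(1-\cos t)+v\sin t\tag{2}
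$$

that passes through the current point $x$ and stays in $\mathcal X$. With this change, no sequential method is asymptotically better. For instance, let $f$ be analytic, with polynomial approximation error of order $e^{-bj}$ in degree $j$, and let the errors be normal. Then the local minimax risk after $N$ observations is asymptotically

$$
\frac{\sigma^2}{N}\Big(\frac{\ln N}{2b}\Big)^2\min_\Psi\ \operatorname{tr}\big(H^{-1}[E(\Psi\otimes\Psi)]^{-1}H^{-1}\big).
$$

Here $H$ is the Hessian at $\vartheta$, and $\Psi$ ranges over random velocities $v$ of ellipses (2) through $\vartheta$ inside $\mathcal X$.

Proposition 1 constructs the designs and Theorem 2 proves their optimality. Theorem 3 gives the limit law of the averaged recursion, and Theorem 4 compares it with all sequential procedures. In Section 5 the constants are computed for the cube, the ball and the simplex.

Several ingredients come from earlier work. Designs for a derivative along one line were optimized in [6, 9, 11], and the Chebyshev radii below are familiar from such problems. Sadegh and Spall [24] optimized the distribution in the simultaneous perturbation method of lowest order. That analytic classes admit exact constants is known from nonsequential estimation; see [15]. Inscribed ellipses were introduced by Sarantopoulos [25] to bound derivatives of polynomials, and Burns, Levenberg, Ma'u and Révész [3] identified the resulting norm with that of Baran [2]. We need a converse of Sarantopoulos' bound for vector-valued polynomials, which is proved in Lemma 6. The averaging argument follows [8, 21].

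Throughout, the dimension is fixed and the smoothness class is known. The exact minimax constant for a fixed finite $p$ is not determined here.

## 2. Notation

The Euclidean norm of a vector or matrix is $\|\cdot\|$, the unit vectors are $e_1,\dots,e_d$, and $x\otimes y=xy^t$. For a random vector, $\|X\|_{L^2}=(E\|X\|^2)^{1/2}$. The relation $S\ge S'$ means that $S-S'$ is positive semidefinite. We write $Hf(x)$ for the Hessian of a function and $P'(x)$ for the Jacobian matrix of a map. The polar of a set $V$ is $V^\circ=\{y:\langle y,v\rangle\le1\text{ for all }v\in V\}$, and

$$
\mathcal M(V)=\operatorname{conv}\{v\otimes v:v\in V\}.
$$

The Chebyshev polynomial of degree $k$ is $T_k$. For odd $k$ it is an odd function with $T_k(\sin t)=\pm\sin kt$. Finally, $\mathcal E_j(f)$ is the distance in the maximum norm on $\mathcal X$ from $f$ to the polynomials of degree at most $j$.

## 3. Optimal designs

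Fix an interior point $x$ of $\mathcal X$. A *design of order $k$ at $x$* is a triple $(\Gamma,\Delta,K)$ of random vectors such that $x+\Gamma\pm\Delta\in\mathcal X$, $E\|K\|^2<\infty$, and

$$
E\Big(\frac K2\{P(x+\Gamma+\Delta)-P(x+\Gamma-\Delta)\}\Big)=\nabla P(x)\tag{3}
$$

for all polynomials $P$ of degree at most $k$. Put $S=E(K\otimes K)$.

We call the design *straight* if $\Gamma=0$. Then (3) says that $E(K\otimes\Delta)=I_d$ and $E(\Delta^mK)=0$ for multiindices of odd length $3\le|m|\le k$. These are the moment conditions of [7], with $c_n$ absorbed into $\Delta$ and $K$. For straight designs it suffices to consider odd $k$.

Define

$$
D_x=\{v:x\pm v\in\mathcal X\},\qquad V_x=\{v:\text{the ellipse (2) lies in }\mathcal X\text{ for some }w\}.
$$

Both are symmetric convex bodies, and $D_x\subset V_x$ because $w=0$ is allowed. Maximizing over $t$ shows that (2) lies in the half-space $\{z:\langle y,z-x\rangle\le h\}$, $h>0$, if and only if

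$$
\langle y,v\rangle^2+2h\langle y,w\rangle\le h^2.\tag{4}
$$

For $j=1,\dots,k$ set

$$
t_j=\frac{(2j-1)\pi}{2k},\qquad \pi_j=\frac1{2k^2\sin^2(t_j/2)}.
$$

**Proposition 1.** *The numbers $\pi_j$ sum to one. Let $M\in\mathcal M(V_x)$ be invertible. Let $(\Psi,\Theta)$ be a random pair $(v,w)$ whose ellipse lies in $\mathcal X$ and for which $E(\Psi\otimes\Psi)=M$. Let $J$ be independent of this pair with distribution $(\pi_j)$. Then*

$$
\Gamma=\Theta(1-\cos t_J),\qquad\Delta=\Psi\sin t_J,\qquad K=(-1)^{J+1}kM^{-1}\Psi\tag{5}
$$

*is a design of order $k$ at $x$, with $S=k^2M^{-1}$ and $E\sin^2t_J=1/k$. If $M\in\mathcal M(D_x)$, the design can be chosen straight.*

**Theorem 2.** (a) *Let $k$ be odd. For every straight design of order $k$ at $x$ there is an invertible $M\in\mathcal M(D_x)$ with $S\ge k^2M^{-1}$.*

(b) *Let $\eta\in(0,1)$ and let $k$ be sufficiently large. For every design of order $k$ at $x$ there is an invertible $M\in\mathcal M(V_x)$ with $S\ge(1-\eta)k^2M^{-1}$.*

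Thus the designs (5) suffice for every criterion that is monotone in $S$, exactly in case (a) and asymptotically in case (b). The criterion relevant to squared error is

$$
\nu(x,H)=\min\{\operatorname{tr}(H^{-1}M^{-1}H^{-1}):M\in\mathcal M(V_x)\text{ invertible}\}
$$

for a positive definite $H$. The function to be minimized is strictly convex and tends to infinity near singular matrices. Hence it has a unique minimizer $M(x,H)$.

## 4. Asymptotic normality and efficiency

Smoothness is measured by the norm

$$
\|f\|_\varepsilon=\max\Big\{\sup_{\mathcal X}|f|,\ \sup_{j\ge1}\mathcal E_j(f)/\varepsilon(j)\Big\}.
$$

We consider two cases. In each, $\kappa_n$ solves $\varepsilon(\kappa_n)=n^{-1/2}$ and is regularly varying with index $\gamma$.

*Case I:* $\varepsilon(t)=\exp(-bt^r)$ with $b,r>0$, so that $\kappa_n=(\ln n/(2b))^{1/r}$ and $\gamma=0$.

*Case II:* $\varepsilon(t)=t^{-p}$ with $p\ge4$, so that $\kappa_n=n^\gamma$ and $\gamma=1/(2p)$.

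Every function analytic near $\mathcal X$ has finite norm in Case I with $r=1$ and some $b$; see [26]. By Jackson's theorem, every function of Hölder smoothness $p$ near $\mathcal X$ has finite norm in Case II.

Let $\mathcal X_0$ be a known convex body in the interior of $\mathcal X$, and let $\mathcal F$ be a set of regression functions. The conditions are as follows.

(A) $\sup_{f\in\mathcal F}\|f\|_\varepsilon<\infty$. We put $L=\limsup_j\sup_{f\in\mathcal F}\mathcal E_j(f)/\varepsilon(j)$.

(B) There are $\lambda,\rho>0$ such that each $f\in\mathcal F$ has a point $\vartheta=\vartheta_f\in\mathcal X_0$, at distance at least $\rho$ from the boundary of $\mathcal X_0$, with $\langle\nabla f(x),x-\vartheta\rangle\ge\lambda\|x-\vartheta\|^2$ on $\mathcal X_0$.

(C) The observation errors are independent and identically distributed with mean zero, variance $\sigma^2>0$ and finite fourth moment. They are independent of the randomization.

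(D) $a_n=an^{-\alpha}$ with $a>0$ and $\alpha\in(3/4,1)$. The orders $k_n\ge1$ are nondecreasing, $k_n/\kappa_n$ has a finite positive limit, and $\beta=\limsup_n\sqrt n\,\varepsilon(k_n)$ is finite.

The best design depends on the Hessian. In the spirit of Fabian [12], we estimate it from a negligible fraction of the observations. At the beginning of each step $n=j^2$, observe $f$ at the points $X_n+h_j(se_l+s'e_m)$, where $s,s'=\pm1$ and $1\le l,m\le d$. Here $h_j=hj^{-1/8}$ and $h=\operatorname{dist}(\mathcal X_0,\partial\mathcal X)/4$. Summing these observations over $s,s'$ with weights $ss'/(4h_j^2)$ gives a matrix of second differences. For any $n$, obtain $H_n$ by averaging these matrices over $j^2\le n$, symmetrizing, and truncating the eigenvalues to $[1/\ln(n+2),\ln(n+2)]$.

At step $n$, draw $(\Gamma_n,\Delta_n,K_n)$ from the design (5) of order $k_n$ at $X_n$ with matrix $M_n=M(X_n,H_n)$. By Carathéodory's theorem and measurable selection, the law of $(\Psi,\Theta)$ can be chosen finitely supported and measurable in $(X_n,M_n)$. Starting from $X_1\in\mathcal X_0$, set

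$$
\begin{aligned}
Y_n&=\frac{K_n}2\big\{[f(X_n+\Gamma_n+\Delta_n)-W_{n,1}]-[f(X_n+\Gamma_n-\Delta_n)-W_{n,2}]\big\},\\
X_{n+1}&=\Pi(X_n-a_nY_n),\qquad\overline X_n=\frac1n\sum_{i=1}^nX_i,
\end{aligned}
$$

where $\Pi$ is the projection onto $\mathcal X_0$. The first $n$ steps use $2n+O(\sqrt n)$ observations.

**Theorem 3.** *Assume Conditions* (A)–(D). *Put $H=Hf(\vartheta)$, $M=M(\vartheta,H)$ and*

$$
\Sigma=\frac{\sigma^2}{2(1+2\gamma)}H^{-1}M^{-1}H^{-1}.
$$

*Then*

$$
\limsup_{n\to\infty}\ \sup_{f\in\mathcal F}\Big|\frac{\sqrt n}{k_n}\|\overline X_n-\vartheta\|_{L^2}-(\operatorname{tr}\Sigma)^{1/2}\Big|\le c_1L\beta,
$$

*where $c_1$ depends only on $\mathcal X$, $\mathcal X_0$ and on positive lower and upper bounds for the eigenvalues of $H$ over $\mathcal F$. If $L\beta=0$, then for every $f\in\mathcal F$,*

$$
\frac{\sqrt n}{k_n}(\overline X_n-\vartheta)\xrightarrow{\mathcal D}\mathcal N(0,\Sigma).
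$$

In Case I the choice

$$
k_n=1+\Big\lfloor\big(b^{-1}(\tfrac12\ln n+\sqrt{\ln n})\big)^{1/r}\Big\rfloor\tag{6}
$$

gives $k_n\sim\kappa_n$ and $\beta=0$.

A *sequential procedure* chooses $N$ points of $\mathcal X$, each as a measurable function of the earlier observations and an independent random seed, and then reports an estimate $\widehat\vartheta$. For a function $f_0$ let $\mathcal F_\delta=\{f:\|f-f_0\|_\varepsilon\le\delta\}$ and

$$
\mathcal R_N(\delta)=\inf\ \sup_{f\in\mathcal F_\delta}E\|\widehat\vartheta-\vartheta_f\|^2,
$$

where the infimum is over all sequential procedures. We shall see that $\mathcal F_\delta$ satisfies (B) for small $\delta$ if $f_0$ does.

**Theorem 4.** *Let the errors in* (C) *be normal. Let $f_0$ satisfy* (B) *with minimizer $\vartheta_0$, and put $\nu=\nu(\vartheta_0,Hf_0(\vartheta_0))$.*

(a) *In Case I, if $\|f_0\|_\varepsilon<\infty$, then*

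$$
\lim_{\delta\to0}\ \limsup_{N\to\infty}\Big|N\Big(\frac{2b}{\ln N}\Big)^{2/r}\mathcal R_N(\delta)-\sigma^2\nu\Big|=0.
$$

*The same holds for the maximal risk over $\mathcal F_\delta$ of $\overline X_n$ with the orders* (6), *where $n$ is the number of steps that $N$ observations allow.*

(b) *In Case II, if $\|f_0\|_\varepsilon<\infty$ for every $p$, then*

$$
\lim_{\delta\to0}\ \limsup_{p\to\infty}\ \limsup_{N\to\infty}\big|N^{(p-1)/p}\mathcal R_N(\delta)-\sigma^2\nu\big|=0.
$$

**Remark 5.** (a) The efficient recursion in Theorem 4(a) needs no knowledge of $N$, $\sigma$, $\delta$, $f_0$ or the Hessian.

(b) The exponents $(p-1)/(2p)$ tend to $1/2$, but the rate $N^{-1/2}$ is not attainable on any class in Case I, even for $r>1$.

(c) There is no sequence $(c_n)$ to be chosen. Since $E(\Delta\otimes\Delta)=M/k$, the design contracts by itself as its order grows.

(d) Condition (A) concerns all of $\mathcal X$, whereas [7] needs higher smoothness only at $\vartheta$. This is why the shape of the whole region enters the constant.

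## 5. Examples

**5.1. A center of symmetry.** Suppose $\mathcal X=-\mathcal X$. Apply (4) to the two sides of a slab $|\langle y,\cdot\rangle|\le1$ and eliminate $w$. This gives the description known from [25],

$$
V_x=\{v:\langle y,x\rangle^2+\langle y,v\rangle^2\le1\text{ for all }y\in\mathcal X^\circ\},\tag{7}
$$

and $w=-x$ works for all these $v$. In particular $V_0=D_0=\mathcal X$.

For $k=2q-1$ the straight design (5) has the product form of Section 5.2 in [7], with radii $u_j=\sin t_j$, $j\le q$. Their probabilities are $2/(k^2u_j^2)$ for $j<q$ and $1/k^2$ for $u_q=1$. At the center of the unit ball the least value of $\operatorname{tr}S$ is $k^2d^2$, attained by spherical directions. At the center of $[-1,1]^d$ it is $k^2d$, attained by Bernoulli directions. Giving these radii equal probabilities, as in [7], makes $\operatorname{tr}S$ of order $k^3$.

**5.2. The cube.** For $\mathcal X=[-1,1]^d$, formula (7) gives $V_x=\{v:v_i^2\le1-x_i^2\text{ for all }i\}$. Let $H$ be diagonal. Since $(M^{-1})_{ii}\ge1/M_{ii}$, independent signs $\Psi_i=\pm(1-x_i^2)^{1/2}$ are optimal, and

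$$
\nu(x,H)=\sum_{i=1}^d\frac1{H_{ii}^2(1-x_i^2)}.
$$

This design is a simultaneous perturbation of the angles $\arccos x_i$. For straight designs of the same order, $1-x_i^2$ must be replaced by $(1-|x_i|)^2$. For $d=r=1$ the minimax risk in Theorem 4(a) becomes

$$
\frac{\sigma^2\ln^2N}{4b^2f''(\vartheta)^2(1-\vartheta^2)N}.
$$

**5.3. The ball.** Whenever $V_x=\{v:\langle v,Gv\rangle\le1\}$ is an ellipsoid, we have $\mathcal M(V_x)=\{M\ge0:\operatorname{tr}GM\le1\}$. The Cauchy–Schwarz inequality then yields

$$
\nu(x,H)=\big(\operatorname{tr}(H^{-1}GH^{-1})^{1/2}\big)^2.\tag{8}
$$

For the unit ball, (7) gives $G=I_d+x\otimes x/(1-\|x\|^2)$, whence

$$
\nu(x,I_d)=\big(d-1+(1-\|x\|^2)^{-1/2}\big)^2.
$$

In contrast, $\|v\|^2\le1-\|x\|^2$ on $D_x$. So every straight design of odd order $k$ has $\operatorname{tr}S\ge k^2d^2/(1-\|x\|^2)$, while (5) achieves $k^2\nu(x,I_d)$. Near the boundary a straight design loses accuracy in all $d$ directions, and an elliptic one only in the normal direction.

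**5.4. The simplex.** Let $\mathcal X=\{x:x_i\ge0,\ \sum x_i\le1\}$. Put $x_0=1-\sum x_i$, $v_0=-\sum v_i$ and $w_0=-\sum w_i$. Condition (4) reads $2w_i\ge v_i^2/x_i-x_i$ for $i=0,\dots,d$. It can be satisfied exactly when $\sum_{i=0}^dv_i^2/x_i\le1$. Hence (8) applies, with $G$ the Fisher information matrix of a multinomial trial with probabilities $x_0,\dots,x_d$.

## 6. Proofs

The letter $c$ denotes constants that may change from line to line. Let $\mathcal X'$ be a compact subset of the interior of $\mathcal X$. Bernstein's inequality on segments parallel to the axes gives, for polynomials of degree at most $k$,

$$
\max_{\mathcal X'}|D^mP|\le ck^{|m|}\max_{\mathcal X}|P|,\qquad|m|\le3,\tag{9}
$$

where $c$ depends only on the two sets.

**Proof of Proposition 1.** The interpolation formula of M. Riesz [23], with opposite nodes paired, states that

$$
T'(0)=k\sum_{j=1}^k(-1)^{j+1}\pi_j\frac{T(t_j)-T(-t_j)}2
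$$

for every trigonometric polynomial $T$ of degree at most $k$. The choice $T(t)=\sin kt$ shows that $\sum\pi_j=1$. Now take $T(t)=P(x+\Theta(1-\cos t)+\Psi\sin t)$. The left side of (3) becomes $E(M^{-1}\Psi\langle\Psi,\nabla P(x)\rangle)=\nabla P(x)$. The formula for $S$ is immediate, and

$$
\sum_j\pi_j\sin^2t_j=k^{-2}\sum_j(1+\cos t_j)=1/k.
$$

If $M\in\mathcal M(D_x)$, take $\Psi\in D_x$ and $\Theta=0$. □

The lower bounds in Theorems 2(b) and 4 rest on the next lemma. Its proof maps $\mathcal X$ into a simplex and lifts the simplex to a sphere by square roots. That lifting is a classical device, and the role of circumscribed triangles in the plane is described in [3]. For limit relations between polynomials and entire functions on symmetric bodies, see [13].

**Lemma 6.** *Let $A$ be a $d\times d$ matrix with $\|Av\|\le1$ on $V_x$. There are polynomial maps $P_k:\mathbb R^d\to\mathbb R^d$ of degree at most $k$ such that $\|P_k\|\le1$ on $\mathcal X$ and $P_k'(x)/k\to A$.*

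**Proof.** Assume $x=0$ and write $V=V_0$.

*Step 1. A dual description of $V$.* Let $\Omega$ be the set of vectors $E(\tau\xi)$, where $(\tau,\xi)$ takes finitely many values in $\mathbb R\times\mathcal X^\circ$ and satisfies

$$
E\xi=0,\qquad E\tau=0,\qquad E\tau^2<1.
$$

Mixing distributions shows that $\Omega$ is convex, and it contains $0$. We claim that it contains the interior of $V^\circ$.

Let $v\in\Omega^\circ$. Taking $\tau$ proportional to $\langle\xi,v\rangle$, we see that $E\langle\xi,v\rangle^2\le1$ for every finitely valued centered $\xi$ in $\mathcal X^\circ$. Therefore the least concave majorant of $y\mapsto\langle y,v\rangle^2$ on $\mathcal X^\circ$ is at most $1$ at the interior point $0$. If $-2w$ is a supergradient there, then

$$
\langle y,v\rangle^2\le1-2\langle y,w\rangle\qquad\text{for all }y\in\mathcal X^\circ.
$$

By (4), $v\in V$. So $\Omega^\circ\subset V$, and the bipolar theorem gives $V^\circ\subset\overline\Omega$. The claim follows by convexity.

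*Step 2. Polynomial plane waves.* For each $\omega\in\Omega$ we construct complex polynomials $Q_{k,\omega}$ of degree at most $k$ such that

$$
\limsup_k\max_{\mathcal X}|Q_{k,\omega}|\le1,\qquad Q_{k,\omega}(z/k)\to e^{i\langle\omega,z\rangle}\quad\text{locally uniformly on }\mathbb R^d.\tag{10}
$$

Write $\omega=E(\tau\xi)$, where $(\tau,\xi)$ takes the values $(\tau_j,y_j)$ with probabilities $\mu_j>0$, $j=1,\dots,m$. For $z\in\mathcal X$ put $g_j(z)=(1-\langle y_j,z\rangle)^{1/2}$ and

$$
Q_{k,\omega}(z)=\frac12\sum_{s\in\{-1,1\}^m}\Big(\sum_{j=1}^m\mu_j(1-i\tau_j)s_jg_j(z)\Big)^{2k}.
$$

The sum over $s$ removes every monomial containing an odd power of some $g_j$. Hence this is a polynomial in $z$ of degree at most $k$.

Write the inner sum as $u_s-iu_s'$ with real $u_s,u_s'$, and put $\theta=E\tau^2<1$. Since $E\xi=0$, we have $\sum\mu_jg_j^2=1$. Since $E\tau=0$, the Cauchy–Schwarz inequality gives $u_s'^2\le\theta(1-u_s^2)$. Therefore

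$$
|u_s-iu_s'|^2\le1-(1-\theta)(1-u_s^2)\le1.
$$

If the signs $s_j$ are not all equal, then $u_s$ is the difference of two nonnegative partial sums of $\sum\mu_jg_j$. By Cauchy–Schwarz, each is at most $(1-\min_j\mu_j)^{1/2}$. The corresponding terms of $Q_{k,\omega}$ thus tend to zero uniformly on $\mathcal X$.

The two remaining terms together equal $g^{2k}$, where $|g|\le1$ on $\mathcal X$ and

$$
g(z)=\sum_j\mu_j(1-i\tau_j)g_j(z)=1+\tfrac i2\langle\omega,z\rangle+O(\|z\|^2).
$$

This proves (10). By (9), the functions $Q_{k,\omega}(\cdot/k)$ have uniformly bounded second derivatives near $0$. Hence their gradients at $0$ converge as well.

*Step 3. Superposition.* The map $\Phi(z)=z\sin\|z\|/\|z\|$ is bounded by $1$ on $\mathbb R^d$ and has $\Phi'(0)=I_d$. It extends to an entire map with $\|\Phi(z)\|\le\|z\|e^{\|\operatorname{Im}z\|}$, because $|\operatorname{Im}(\sum z_j^2)^{1/2}|\le\|\operatorname{Im}z\|$.

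Fix $\eta>0$. Let $\varphi$ be the characteristic function of an even smooth density supported in the ball of radius $\eta$. Then $\|\varphi(z)\Phi(z)\|\le c_l(1+\|z\|)^{-l}e^{(1+\eta)\|\operatorname{Im}z\|}$ for every $l$. By the Paley–Wiener theorem ([17], Theorem 7.3.1), $\varphi\Phi$ is the Fourier transform of a smooth $\mathbb C^d$-valued function $\psi$ supported in the ball of radius $1+\eta$. With $A_\eta=A/(1+2\eta)$ we obtain

$$
(\varphi\Phi)(A_\eta z)=\int e^{i\langle A_\eta^tu,z\rangle}\psi(u)\,du.
$$

This map is bounded by $1$ and has Jacobian $A_\eta$ at $0$. All its frequencies $A_\eta^tu$ lie in the interior of $V^\circ$, hence in $\Omega$.

Let $C=1+\int\|\psi\|$, let $D$ be the diameter of $\mathcal X$, and put $R=2CD/\eta$. A sufficiently fine Riemann sum $F(z)=\sum_l\psi_le^{i\langle\omega_l,z\rangle}$ of the integral satisfies

$$
\sum_l\|\psi_l\|\le C,\qquad\sup_{\|z\|\le R}\|F(z)\|\le1+\eta,\qquad\|F'(0)-A_\eta\|\le\eta.
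$$

Set $G_k=\operatorname{Re}\sum_l\psi_lQ_{k,\omega_l}$. By Step 2, for large $k$ we have $\|G_k\|\le2C$ on $\mathcal X$, $\|G_k(z)\|\le1+2\eta$ for $\|z\|\le R/k$, and $\|G_k'(0)/k-A_\eta\|\le2\eta$.

*Step 4. Localization.* Choose an odd $l\in[\eta k,\eta k+2]$ and put

$$
\Lambda(z)=\frac{T_l(\|z\|/D)}{T_l'(0)\|z\|/D}.
$$

This is an even polynomial of degree $l-1$ with $\Lambda(0)=1$ and $|\Lambda(z)|\le\min\{1,D/(l\|z\|)\}$ on $\mathcal X$. In particular $|\Lambda(z)|\le1/(2C)$ when $\|z\|\ge R/k$. Thus $\Lambda G_k/(1+2\eta)$ is bounded by $1$ on $\mathcal X$. It has degree at most $(1+\eta)k+1$ and Jacobian $G_k'(0)/(1+2\eta)$ at $0$.

For a prescribed degree $k'$, use $k=\lfloor(k'-1)/(1+\eta)\rfloor$. Letting $\eta$ tend to zero slowly enough with $k'$ proves the lemma. □

**Proof of Theorem 2.** The matrix $S$ is invertible, since $E(K\otimes\Delta)=I_d$. Let $P$ be a polynomial map of degree at most $k$ with $\|P\|\le1$ at the design points, and put $\widetilde P=\{P(x+\Gamma+\Delta)-P(x+\Gamma-\Delta)\}/2$. By (3), $E(\widetilde P\otimes K)=P'(x)$. Expanding $E\|\widetilde P-P'(x)S^{-1}K\|^2\ge0$ gives

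$$
\operatorname{tr}\big(P'(x)S^{-1}P'(x)^t\big)\le E\|\widetilde P\|^2\le1.\tag{11}
$$

We also need a separation argument. Let $V$ be a symmetric convex body, and let $Z\ge0$ satisfy $\operatorname{tr}(AZA^t)\le1$ whenever $\|Av\|\le1$ on $V$. Then $Z\le M$ for some $M\in\mathcal M(V)$. Otherwise a symmetric matrix $G$ would strictly separate $Z$ from the closed convex set $\{M-Z':M\in\mathcal M(V),\ Z'\ge0\}$. This forces $G\ge0$ and $\operatorname{tr}GZ>\max_V\langle v,Gv\rangle$. A multiple of $A=G^{1/2}$ then contradicts the assumption.

(a) Let $\|Av\|\le1$ on $D_x$. Since $k$ is odd,

$$
P(x+z)=T_k(\|Az\|)\,Az/\|Az\|
$$

is a polynomial map of degree at most $k$. It is bounded by $1$ on $x+D_x$, which contains the design points, and $P'(x)=\pm kA$. By (11), the separation argument applies to $Z=k^2S^{-1}$.

(b) Suppose the assertion fails for designs with matrices $S_k$ along a sequence $k\to\infty$, and put $Z_k=k^2S_k^{-1}$. Lemma 6, with $A$ a small multiple of $I_d$, and (11) show that $(Z_k)$ is bounded. Pass to a subsequence with limit $Z$. By Lemma 6 and (11) again, the separation argument gives $Z\le M$ for some $M\in\mathcal M(V_x)$. Fix an invertible $M_0\in\mathcal M(V_x)$. For large $k$ in the subsequence,

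$$
(1-\eta)Z_k\le(1-\eta)M+\eta M_0\in\mathcal M(V_x),
$$

which is a contradiction. □

**Proof of Theorem 3.** All estimates are uniform over $\mathcal F$. Put $U_n=X_n-\vartheta$ and $W_n=(W_{n,1}-W_{n,2})/2$. Let $\mathcal G_n$ be generated by everything observed before the design of step $n$ is drawn.

*Step 1. Regularity.* Let $f_j$ be a best approximation to $f$ of degree $j$. Apply (9) to the series $f-f_k=\sum_{l\ge0}(f_{2^{l+1}k}-f_{2^lk})$. For $k=1$ this gives

$$
\max_{|m|\le3}\max_{\mathcal X'}|D^mf|\le c\|f\|_\varepsilon,\tag{12}
$$

where in Case II the constant does not depend on $p\ge4$. Since $\varepsilon(2t)\le\varepsilon(t)/16$ for large $t$, it also gives

$$
\max_{\mathcal X_0}\|\nabla(f-f_k)\|\le c_0(L+o(1))k\varepsilon(k),\tag{13}
$$

with $c_0$ depending only on $\mathcal X$ and $\mathcal X_0$. By (B) we have $\nabla f(\vartheta)=0$ and $H\ge\lambda I_d$. Condition (A) also makes $\mathcal F$ totally bounded in the maximum norm, hence equicontinuous on $\mathcal X$.

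For $x\in\mathcal X_0$ the set $\mathcal M(V_x)$ contains a fixed positive multiple of $I_d$. Comparison with this matrix yields, for any positive definite $G$,

$$
\operatorname{tr}M(x,G)^{-1}\le c\,(\lambda_{\max}(G)/\lambda_{\min}(G))^2.\tag{14}
$$

In particular $\|M_n^{-1}\|\le c\ln^4(n+2)$.

If $x'=(1-\eta)x+\eta y$ with $y\in\mathcal X$, then $(1-\eta)V_x\subset V_{x'}$ by convexity. So $\mathcal M(V_x)$ depends continuously on the interior point $x$. Together with (14) and uniqueness of the minimizer, this shows that $M(\cdot,\cdot)^{-1}$ and $\nu(\cdot,\cdot)$ are continuous.

*Step 2. Preliminary rates.* Write

$$
Y_n=\nabla f(X_n)+B_n+\zeta_n-K_nW_n,\qquad B_n=E(Y_n\mid\mathcal G_n)-\nabla f(X_n).\tag{15}
$$

This defines martingale differences $\zeta_n$. The design is exact for $f_{k_n}$, and $E(\|K_n\|\mid\mathcal G_n)\le k_n(\operatorname{tr}M_n^{-1})^{1/2}$. Hence (13) implies

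$$
\|B_n\|\le\big(c_0+(\operatorname{tr}M_n^{-1})^{1/2}\big)(L\beta+o(1))\frac{k_n}{\sqrt n}.\tag{16}
$$

We thus have the deterministic bounds $\|B_n\|\le n^{\gamma-1/2+o(1)}$ and $E(\|Y_n\|^4\mid\mathcal G_n)\le n^{4\gamma+o(1)}$.

The projection does not increase the distance to $\vartheta$, so

$$
\|U_{n+1}\|^4\le\|U_n\|^4-4a_n\|U_n\|^2\langle U_n,Y_n\rangle+c\big(a_n^2\|U_n\|^2\|Y_n\|^2+a_n^4\|Y_n\|^4\big).
$$

Take expectations and use (B). By Young's inequality, the bias term and the mixed term each cost at most $\lambda a_nE\|U_n\|^4+a_n^3n^{4\gamma+o(1)}$. Therefore

$$
E\|U_{n+1}\|^4\le(1-2\lambda a_n)E\|U_n\|^4+a_n^3n^{4\gamma+o(1)}.
$$

By Chung's lemma [5], a nonnegative sequence with $m_{n+1}\le(1-2\lambda a_n)m_n+O(a_nn^{-s})$, $s>0$, is $O(n^{-s})$. Consequently

$$
E\|U_n\|^4\le n^{-2\alpha+4\gamma+o(1)}.\tag{17}
$$

*Step 3. Convergence of the designs.* By (12), the $j$th matrix of second differences has conditional mean $H+O(\|U_{j^2}\|+h_j)$. Its conditional variance is $O(h_j^{-4})=O(j^{1/2})$. Truncation of eigenvalues is the projection onto a convex set that contains $H$ for large $n$. Averaging and using (17), we find $\|H_n-H\|_{L^2}=O(n^{-1/16})$.

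So $(X_n,H_n)$ lies outside a given neighborhood of $(\vartheta,H)$ with polynomially small probability, while $\|M_n^{-1}\|\le c\ln^4(n+2)$. The pairs $(\vartheta,H)$ lie in a compact set on which the second component is positive definite. By continuity,

$$
\|M_n^{-1}-M^{-1}\|_{L^2}\to0.\tag{18}
$$

Let $m(\cdot)$ be a common bounded modulus of continuity for $\mathcal F$, and let $J_n$ be the index drawn at step $n$. Then

$$
E\|\zeta_n\|^2\le ck_n^2\,E\|M_n^{-1}\|^2\;E\,m(c\sin t_{J_n})^2=o(k_n^2),\tag{19}
$$

because $E\sin^2t_{J_n}=1/k_n\to0$.

*Step 4. Averaging.* Put $R_n=X_{n+1}-X_n+a_nY_n$. We have $\|R_n\|\le a_n\|Y_n\|$, and $R_n=0$ unless $\|U_n\|\ge\rho/2$ or $a_n\|Y_n\|\ge\rho/2$. Hence

$$
E\|R_n/a_n\|^2\le c\big(E(\|Y_n\|^2\|U_n\|^4)+a_n^2E\|Y_n\|^4\big)\le n^{-2\alpha+6\gamma+o(1)}.
$$

Insert $\nabla f(X_i)=HU_i+O(\|U_i\|^2)$ into (15) and sum:

$$
H(\overline X_n-\vartheta)=\frac1n\sum_{i\le n}K_iW_i-\frac1n\sum_{i\le n}B_i-\frac1n\sum_{i\le n}\zeta_i+\frac1n\sum_{i\le n}\frac{U_i-U_{i+1}}{a_i}+\frac1n\sum_{i\le n}\Big(\frac{R_i}{a_i}+O(\|U_i\|^2)\Big).
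$$

We bound the terms on the right in $L^2$. The third is $o(k_n/\sqrt n)$ by (19) and orthogonality. Summation by parts and (17) bound the fourth by $n^{-1+\alpha/2+\gamma+o(1)}$. The fifth is at most $n^{-\alpha+3\gamma+o(1)}$. Both are $o(k_n/\sqrt n)$, because $1/2+2\gamma\le3/4<\alpha<1$. By (16) and (18), the second is at most

$$
2\big(c_0+(\operatorname{tr}M^{-1})^{1/2}\big)(L\beta+o(1))k_n/\sqrt n.
$$

In view of (14), this accounts for the term $c_1L\beta$.

The martingale differences $K_iW_i$ have conditional covariance $\sigma^2k_i^2M_i^{-1}/2$. Moreover $\sum_{i\le n}k_i^2\sim nk_n^2/(1+2\gamma)$. By (18), the sum of the conditional covariances of $H^{-1}K_iW_i/(k_n\sqrt n)$, $i\le n$, converges to $\Sigma$ in $L^1$. This proves the first assertion.

The sum of the fourth moments of these variables is at most $n^{-1+o(1)}$, so the Lindeberg condition holds. The martingale central limit theorem ([16], Corollary 3.1) gives the second assertion. □

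**Proof of Theorem 4.** Write $H=Hf_0(\vartheta_0)$ and $M=M(\vartheta_0,H)$.

*Step 1. The neighborhoods.* By (12), each $f\in\mathcal F_\delta$ differs from $f_0$ by $O(\delta)$ in $C^2(\mathcal X_0)$, uniformly in $p$ in Case II. For small $\delta$ we therefore have $Hf\ge\lambda I_d/2$ on a fixed ball about $\vartheta_0$, and $\nabla f$ has a zero $\vartheta_f=\vartheta_0+O(\delta)$. The inequality in (B), with $\lambda/2$, holds on this ball by convexity. It holds on the rest of $\mathcal X_0$ because

$$
\langle\nabla f(x),x-\vartheta_f\rangle\ge\lambda\|x-\vartheta_0\|^2-O(\delta).
$$

So $\mathcal F_\delta$ satisfies (A) and (B). By continuity of $\nu(\cdot,\cdot)$, there are numbers $\nu_\delta\to\nu$, independent of $p$, with $\nu(\vartheta_f,Hf(\vartheta_f))\le\nu_\delta$ on $\mathcal F_\delta$.

*Step 2. Upper bounds.* With $N$ observations one can take $n\sim N/2$ steps. In Case I use (6), for which $k_n\sim\kappa_N$ and $\beta=0$. Theorem 3 bounds the maximal risk by $(\sigma^2\nu_\delta+o(1))\kappa_N^2/N$.

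In Case II use $k_n=\lceil(1+\eta)\kappa_n\rceil$ with $\eta>0$. Then $\beta=(1+\eta)^{-p}$, and $L\le\delta$ because $\mathcal E_j(f_0)=o(j^{-p})$. Theorem 3 gives

$$
\limsup_N\frac N{\kappa_N^2}\mathcal R_N(\delta)\le(1+\eta)^2\big(\sigma\sqrt{\nu_\delta}+\sqrt2\,c_1\delta(1+\eta)^{-p}\big)^2,
$$

with $c_1$ independent of $p$. Let $p\to\infty$, then $\eta\to0$, then $\delta\to0$.

*Step 3. A least favorable family.* For $v\in V_{\vartheta_0}$, the derivative of the criterion at $M$ in the direction $v\otimes v-M$ is nonnegative. As in the equivalence theorem of optimal design [18], this means $\|H^{-1}M^{-1}v\|^2\le\nu$. Hence Lemma 6 applies at $\vartheta_0$ to

$$
A=\nu^{-1/2}H^{-1}M^{-1}.
$$

Fix a small $\delta$, and fix $\eta\in(0,1)$ and $R>0$. Put $k=\lfloor(1-\eta)\kappa_N\rfloor$ and

$$
f^t=f_0-N^{-1/2}\langle t,P_k\rangle,\qquad t\in[-R,R]^d.
$$

The perturbation is a polynomial of degree at most $k$, so

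$$
\|f^t-f_0\|_\varepsilon\le\frac{R\sqrt d}{\sqrt N\,\varepsilon(k)}.
$$

The right side tends to $0$ in Case I and to $R\sqrt d(1-\eta)^p$ in Case II. Thus all $f^t$ belong to $\mathcal F_\delta$ for large $N$, provided in Case II that $p$ is large.

The minimizer $\vartheta(t)$ of $f^t$ solves $\nabla f_0(\vartheta)=N^{-1/2}P_k'(\vartheta)^tt$. By (B) and (9), $\vartheta(t)-\vartheta_0=O(k/\sqrt N)$. Since $k^2/\sqrt N\to0$, (9) also gives

$$
Hf^t(\vartheta(t))=H+o(1),\qquad P_k'(\vartheta(t))=k(A+o(1)),
$$

uniformly in $t$. By the implicit function theorem,

$$
\operatorname{div}\vartheta(t)=\frac k{\sqrt N}\big(\operatorname{tr}(H^{-1}A^t)+o(1)\big)=\frac k{\sqrt N}(\sqrt\nu+o(1)).\tag{20}
$$

*Step 4. The information bound.* We use the argument of van Trees; see [14]. Give $t$ the density $q(t)=\prod_iR^{-1}\cos^2(\pi t_i/(2R))$ on the cube. It satisfies $E\|\nabla\ln q\|^2=d\pi^2/R^2$.

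Consider any sequential procedure, with points $x_1,\dots,x_N$. We may assume $\widehat\vartheta\in\mathcal X_0$. Given the seed, the density $\ell_t$ of the observations is a product of normal densities with means $f^t(x_i)$. If $W^{(i)}$ is the error of the $i$th observation, then

$$
\nabla_t\ln\ell_t=\frac1{\sigma^2\sqrt N}\sum_{i=1}^NW^{(i)}P_k(x_i).
$$

Given $t$, the summands are martingale differences. Since $\|P_k\|\le1$ on all of $\mathcal X$, we have, however the points are chosen,

$$
E\|\nabla_t\ln(q\ell_t)\|^2\le\sigma^{-2}+d\pi^2/R^2.
$$

As $q$ vanishes on the boundary of the cube, integration by parts in $t$ gives

$$
E\langle\widehat\vartheta-\vartheta(t),\nabla_t\ln(q\ell_t)\rangle=E\operatorname{div}\vartheta(t).
$$

The Cauchy–Schwarz inequality and (20) now yield

$$
\liminf_N\frac N{\kappa_N^2}\mathcal R_N(\delta)\ge\frac{(1-\eta)^2\nu}{\sigma^{-2}+d\pi^2/R^2}.
$$

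In Case I let $R\to\infty$ and $\eta\to0$. In Case II do the same after $p\to\infty$. The lower bound becomes $\sigma^2\nu$, which together with Step 2 proves the theorem. □
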